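# How Long Shuffling Survives Beyond Lipschitz Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Lipschitz smoothness, shuffling-type gradient methods can run with a small constant stepsize indefinitely. The known nonconvex guarantees under $\ell$-smoothness instead cap the number of epochs. We show that a cap is necessary and determine how far it can be raised. Let the Hessian grow like the $p$-th power of the gradient norm, with $0<p<2$. With stepsize $\eta$ and a general variance condition, an arbitrary scheme survives $\Theta(\eta^{-2-2/p})$ epochs in the worst case, after which its gradients grow exponentially. With bounded variance and $n$ components, the lifetime is $\Theta(n^{2/p-1}\eta^{-2-2/p})$ for an arbitrary scheme and $\Theta(n^{2/p}\eta^{-3-2/p})$ for random reshuffling. The same thresholds give the slowest safe stepsize decay. We also construct a problem on which every rule for ordering the data explodes.

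## 1 Introduction

Most training pipelines visit their data in permuted passes, often for a number of epochs that is not fixed in advance. Classical theory supports this practice. Under Lipschitz smoothness and a variance bound, a small constant stepsize $\eta$ gives an average squared gradient norm of $\mathcal O(1/(\eta T)+\eta^2)$ for every horizon $T$ (Nguyen et al., 2021).

He, Yu, Chen and Huang (2025) extended this guarantee to $\ell$-smooth functions, whose curvature may grow with the gradient. Their nonconvex results, Theorems 4.4 and 4.6, carry an additional hypothesis: an upper bound on $\sum_{t\le T}\eta_t^3$. Once the stepsize is chosen, the guarantee therefore expires. Gradient descent needs no such hypothesis on the same function class (Li et al., 2023), so one might expect it to be an artifact of the proof.

We study this question for the problem
$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\}.\tag{P}$$
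Write $\beta=2/p-1$, and let $A$ be the coefficient of $\|\nabla F\|^2$ in the variance bound. Our contributions are the following.

- We prove matching upper and lower bounds on the number of safe epochs, shown in the table. The hidden constants do not depend on $n$.
- We find the slowest safe polynomial decay of the stepsize. It is $t^{-p/(2+2p)}$ for an arbitrary scheme and $t^{-p/(2+3p)}$ for random reshuffling.
- We show that no choice of orders, even an adaptive one, makes a constant stepsize safe forever.

| Setting | Epochs covered by He et al. | Worst-case lifetime for small $\eta$ |
|---|---|---|
| Arbitrary scheme, $A>0$ | $n^{-p}\eta^{-3}$ | $\Theta(\eta^{-3-\beta})$ |
| Arbitrary scheme, $A=0$ | $n^{-p}\eta^{-3}$ | $\Theta(n^{\beta}\eta^{-3-\beta})$ |
| Random reshuffling, $A=0$ | $n^{1-p}\eta^{-3}$ | $\Theta(n^{1+\beta}\eta^{-4-\beta})$ |
| Random reshuffling, $A>0$ | $n^{1-p}\eta^{-3}$ | between $n\eta^{-4-\beta}$ and $n^{1+\beta}\eta^{-4-\beta}$ |
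| Every ordering rule | | $\mathcal O(n^{1+\beta}\eta^{-5-\beta})$ |

## 2 Preliminaries

### 2.1 Shuffling-Type Gradient Algorithm

For Lipschitz smooth nonconvex sums, rates were obtained by Mishchenko et al. (2020), Nguyen et al. (2021) and Koloskova et al. (2024). Yu and Li (2023) gave high-probability bounds, and Li, Milzarek and Qiu (2023) proved asymptotic stationarity when $\sum\eta_t=\infty$ and $\sum\eta_t^3<\infty$. Emmanouilidis (2027) surveys the known upper and lower bounds on rates.

Beyond Lipschitz smoothness, the closest work is He et al. (2025). Demidovich et al. (2024) analyze a clipped variant under $(L_0,L_1)$-smoothness, and their nonconvex bound also deteriorates with the horizon.

### 2.2 Counterexamples

Gradient descent diverges under $(L_0,L_1)$-smoothness when its stepsize is too large for the initial sublevel set (Zhang et al., 2020). Wu et al. (2023) exhibit a similar instability for the exponential loss. Patel and Berahas (2022) obtain divergence with diminishing stepsizes on functions that are only locally smooth. Faw et al. (2023) give failures of adaptive methods under large multiplicative noise.

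In our examples the smoothness, variance and initial gap are fixed, and the stepsize is arbitrarily small. Gradient descent with that stepsize decreases $F$ forever.

### 2.3 Relaxation of Lipschitz Smoothness

**Definition 2.1** (Li et al., 2023). A differentiable $f:\mathbb R^d\to\mathbb R$ is *$\ell$-smooth* if, for all $w$ and $K>0$, its gradient is $L$-Lipschitz on the ball $\mathcal B(w,K/L)$, where $L=\ell(\|\nabla f(w)\|+K)$.

We use two results of that paper, Proposition 3.2 and Lemma 3.5. First, a $C^2$ function with $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ is $\ell$-smooth. Second, every $\ell$-smooth function satisfies
$$\|\nabla f(w)\|^2\le2\ell(2\|\nabla f(w)\|)\,(f(w)-\inf f).\tag{1}$$

## 3 Algorithm

We analyze Algorithm 1 of He et al. without modification. Epoch $t$ starts at $w_0=\tilde w_{t-1}$, takes a permutation $\pi$ of $[n]$, and computes
$$w_j=w_{j-1}-\gamma_t\nabla f_{\pi_j}(w_{j-1})\quad(j=1,\dots,n),\qquad\gamma_t=\eta_t/n,\qquad\tilde w_t=w_n.$$
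The *incremental gradient method* uses one fixed permutation. *Random reshuffling* draws independent uniform permutations. An *arbitrary scheme* may use any permutations.

A run **explodes by epoch $t_0$** if $\|\nabla F(\tilde w_t)\|\ge2^{t-t_0}$ for all $t\ge t_0$.

## 4 Convergence and Divergence Analysis

### 4.1 Main Results

Fix $0<p<2$, $L_0,L_1,\sigma,\Delta>0$, $A\ge0$ and $\delta\in(0,1)$. Let $n\ge3$. A *problem* is an instance of (P) with a starting point that satisfies the following.

**Assumption 4.1.** $F(\tilde w_0)-F^*\le\Delta$, where $F^*=\inf F$.

**Assumption 4.2.** $F$ and all $f_i$ are $\ell$-smooth with $\ell(u)=L_0+L_1u^p$.

**Assumption 4.3.** $\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2\le A\|\nabla F(w)\|^2+\sigma^2$ for all $w$.

Positive constants $c,C,c_*,C_*$ depend only on the fixed parameters. Constants $c_n,C_n$ may also depend on $n$. Throughout, the stepsizes are deterministic and satisfy
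$$0<\eta_1\le\eta_0,\qquad\eta_t/2\le\eta_{t+1}\le\eta_t,$$
where $\eta_0$ is sufficiently small in terms of the fixed parameters and $n$. Define the *critical height*
$$\mathcal H(\eta)=\begin{cases}\eta^{-\beta},&A>0,\\(n/\eta)^{\beta},&A=0.\end{cases}$$

#### 4.1.1 Arbitrary Scheme

**Theorem 4.4.** Suppose $t\le c_*\mathcal H(\eta_t)\eta_t^{-3}$ for all $t\le T$. Then, for every problem and all permutations,
$$\sum_{t=1}^T\eta_t\min\{\|\nabla F(\tilde w_{t-1})\|^2,1\}\le C\Big(1+\sum_{t=1}^T\eta_t^3\Big).$$

**Theorem 4.5.** Suppose $T\ge C_*\mathcal H(\eta_T)\eta_T^{-3}$ for some $T$. Then, for each fixed permutation, there is a problem on $\mathbb R^2$ on which the incremental gradient method explodes by epoch $2T/3$.

With a constant stepsize, Theorem 4.4 bounds the average of the truncated squared gradients by $\mathcal O(1/(\eta T)+\eta^2)$. Theorem 4.5 shows that this average can be at least $1/4$ at a horizon only a constant factor longer. As $p\to2$, the exponent $3+\beta$ tends to the exponent $3$ of He et al.

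#### 4.1.2 Random Reshuffling

**Theorem 4.6.** Suppose $t\le c_*n\mathcal H(\eta_t)\eta_t^{-4}$ for all $t\le T$. Then, for every problem, random reshuffling satisfies with probability at least $1-\delta$
$$\sum_{t=1}^T\eta_t\min\{\|\nabla F(\tilde w_{t-1})\|^2,1\}\le C\Big(1+\frac1n\sum_{t=1}^T\eta_t^3\Big).$$

**Theorem 4.7.** Suppose $T\ge C_*n^{1+\beta}\eta_T^{-4-\beta}$ for some $T$. Then there is a problem on $\mathbb R^4$, with $A=0$, on which random reshuffling explodes by epoch $2T/3$ with probability at least $1-\delta$.

Consider $\eta_t=\eta_1t^{-a}$ with $0\le a\le1$ and $\eta_1$ small. For every $A\ge0$, the four theorems show that this schedule is safe on all problems and at all horizons exactly when
$$a\ge\frac p{2+2p}\ \ \text{(arbitrary scheme)},\qquad a\ge\frac p{2+3p}\ \ \text{(random reshuffling)}.$$
Under $(L_0,L_1)$-smoothness the thresholds are $1/4$ and $1/5$.

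#### 4.1.3 Every Ordering Rule

**Theorem 4.8.** Let $\eta_t\equiv\eta$ and $T\ge C_*n^{1+\beta}\eta^{-5-\beta}$. There is a single problem on $\mathbb R^3$, with $A=0$, on which the algorithm explodes by epoch $2T/3$ for every sequence of component indices.

The indices need not form permutations, so the theorem also covers SGD with replacement.

### 4.2 Proof Sketch and Technical Novelty

Each lifetime is a height divided by a rate of ascent. Following Li et al. (2023) and He et al., we control gradients through function values. We then show that, below the critical height, $F$ can rise only where its gradient is small. The rate of ascent is therefore independent of the height already reached. For random reshuffling we measure this rate with a modified loss. That idea comes from the backward error analysis of Smith et al. (2021); see also Beneventano (2023). Our version needs no third derivatives.

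The examples first carry the iterate up a long, gentle slope. The mechanisms for this are borrowed from physics: Stokes drift in a traveling wave, and the Feynman ratchet (see Reimann, 2002).

The main construction is the cliff at the top. The fall converts the accumulated height into a large gradient, which permits a large Hessian. The iterate is then thrown between two walls, as in the example of Wu et al. (2023). The difficulty is that $\ell$-smoothness forbids large curvature near any critical point. We therefore build a planar cliff that is bounded below and has no critical point. When $A=0$, a single step must make the throw. When $A>0$, a constant fraction of the components can cooperate, which lowers the required height by a factor $n^\beta$.

### 4.3 Limitations and Future Work

- For random reshuffling with $A>0$, the exponent of $\eta$ is sharp, but a gap of $n^\beta$ remains.
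- The threshold $\eta_0$ depends on $n$ in Theorem 4.6, and in Theorem 4.4 when $A=0$. Elsewhere it does not.
- The examples depend on the schedule, and we prove no converse to Theorem 4.8.

## 5 Conclusion

Beyond Lipschitz smoothness, a small stepsize keeps shuffling stable for only a polynomial number of epochs in the worst case. The horizon restriction of He et al. can be relaxed by polynomial factors, up to the thresholds found here. No ordering of the data removes it.

## A Appendix

### A.1 Stability Analysis

#### A.1.1 Lemmas

Consider one epoch from $x$ to $x^+$ with stepsize $\eta\le\eta_0$. Put $\gamma=\eta/n$ and $g=\nabla F(x)$. Inequality (1) gives
$$(1+\|\nabla F(w)\|)^p\le C(1+F(w)-F^*)^{1/\beta}.\tag{2}$$
We also use the standard descent inequality. If $\nabla F$ is $L$-Lipschitz along the step and $\tau L\le1$, then
$$F\big(w-\tau(\nabla F(w)+e)\big)\le F(w)-\tfrac\tau2\|\nabla F(w)\|^2+\tfrac\tau2\|e\|^2.\tag{3}$$

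**Lemma A.1.** If $\eta(1+\|g\|)^p\le c$, then for every permutation $\|x^+-x\|\le C\eta(1+\|g\|)$ and
$$F(x^+)\le F(x)-\tfrac\eta4\|g\|^2+C\eta^3\,\mathbf 1\{\|g\|<1\}.$$

*Proof.* Let $m=1+\|g\|$. On the ball $\mathcal B(x,m/\ell(2m))$, the gradient of $F$ is $\ell(2m)$-Lipschitz and has norm at most $2m$. By Assumption 4.3 and Jensen's inequality, every point of this ball satisfies
$$\tfrac1n\textstyle\sum_i\|\nabla f_i\|\le Cm,\qquad\tfrac1n\sum_i\ell(\|\nabla f_i\|)\le Cm^p.$$

Follow the polygonal path of the inner iterates, stopping if it reaches the boundary of the ball. Let $l$ be its length and let $E_i$ be the arclength integral of $\ell(\|\nabla f_i\|)$ along it. On this path $\nabla f_i$ stays within $E_i$ of $\nabla f_i(x)$, and $\frac1n\sum_iE_i\le Cm^pl$. Each component is used at most once, so
$$l\le\gamma\textstyle\sum_i(\|\nabla f_i(x)\|+E_i)\le C\eta m+C\eta m^pl.$$
For small $c$ this gives $l\le C\eta m<m/\ell(2m)$, so the path is never stopped.

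Hence $x^+=x-\eta(g+e)$ with $\|e\|\le C\eta m^{1+p}$. If $\|g\|<1$, then $\|e\|\le C\eta$. Otherwise $\|e\|^2\le\|g\|^2/2$. Now apply (3). ∎

**Lemma A.2.** There is $c_0>0$ such that, if $F(x)-F^*\le c_0\mathcal H(\eta)$ and $\|g\|\ge1$, then for every permutation
$$F(x^+)\le F(x)-\eta/8-c_n\min\{\|x^+-x\|,1\}.$$

*Proof.* The claim follows whenever Lemma A.1 applies. By (2), this covers $A>0$. For $A=0$, put $\kappa=\sqrt n\sigma$, so that $\|\nabla f_i-\nabla F\|\le\kappa$. Since $\eta_0$ is small, Lemma A.1 also covers $\|g\|\le\kappa+3$. Assume $\|g\|>\kappa+3$.

Let $F(w)\le F(x)+1$ and $m=1+\kappa+\|\nabla F(w)\|$. By (2), $\gamma\ell(2m)\le1$ for small $c_0$ and $\eta_0$. A step from $w$ has length at most $\gamma m\le m/\ell(2m)$. By (3), it changes $F$ by at most $\frac\gamma2(\kappa^2-\|\nabla F(w)\|^2)$. Since $\eta\kappa^2\le1$, induction shows that this holds at every inner iterate.

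A step from a point with $\|\nabla F\|\ge\kappa+2$ thus lowers $F$ by at least $\gamma(\|\nabla F\|+\kappa)$. This is at least $2\gamma$ and at least the length of the step. If all $n$ steps are of this kind, we are done.

Otherwise, the first inner iterate with $\|\nabla F\|<\kappa+2$ lies at distance at least $1/\ell(\kappa+3)$ from $x$, by Definition 2.1. The whole epoch then lowers $F$ by at least $1/\ell(\kappa+3)-\eta\kappa^2/2$, which suffices. ∎

For random reshuffling, put $d_i=\nabla f_i-\nabla F$, $s^2=\frac1n\sum_i\|d_i\|^2$ and $y_j(x)=x-\gamma\sum_{k<j}d_{\pi_k}(x)$. With expectations over a uniform permutation, define
$$V_\gamma(x)=\mathbb E\,\frac1n\sum_jf_{\pi_j}(y_j(x))-\frac\gamma4s^2(x),\qquad b_\pi=\frac1n\sum_j\nabla f_{\pi_j}(y_j(x)),\qquad b=\mathbb E\,b_\pi.$$

**Lemma A.3.** If $\|g\|\le1$, then $\|b-g\|\le C\eta/\sqrt n$. Moreover, under a uniform permutation,
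$$V_\gamma(x^+)-V_\gamma(x)\le-\tfrac\eta2\|b\|^2+C\eta^4/n+Y,$$
where $\mathbb EY=0$ and $|Y|\le C(\eta^2\|b\|+\eta^4)$.

*Proof.* Let $K_i=\ell(\|\nabla f_i(x)\|+1)$, so that $\frac1n\sum_iK_i\le C$. Each $\nabla f_i$ is $K_i$-Lipschitz on $\mathcal B(x,c_n)$. For small $\eta_0$, this ball contains all points used below.

Let $M=\max_j\|y_j(x)-x\|$. Then
$$M\le C\eta,\qquad\mathbb EM^2\le C\eta^2/n.\tag{4}$$
For the second bound, let $P_k=\sum_{i\le k}d_{\pi_i}(x)$. We have $\mathbb E\|P_k\|^2=\frac{k(n-k)}{n-1}s^2(x)$, and $P_k/(n-k)$ is a martingale (Serfling, 1974). Apply Doob's inequality for $k\le n/2$, and reverse the permutation for $k>n/2$. Since $\|b_\pi-g\|\le CM$, the first claim follows.

Fix $x'=x+v$ with $\|v\|\le C\eta$, and put $r_i=d_i(x')-d_i(x)$. Then $\sum_ir_i=0$ and $\gamma\sum_i\|r_i\|\le C\eta\|v\|$. Smoothness gives
$$f_{\pi_j}(y_j(x'))-f_{\pi_j}(y_j(x))\le\langle\nabla f_{\pi_j}(y_j(x)),v\rangle-\gamma\sum_{k<j}\langle\nabla f_{\pi_j}(x),r_{\pi_k}\rangle+CK_{\pi_j}(\eta M\|v\|+\|v\|^2).$$
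Average over $j$ and $\pi$. One index precedes another with probability $1/2$, so the middle term becomes
$$\frac\gamma{2n}\sum_i\langle d_i(x),r_i\rangle\le\frac\gamma4\big(s^2(x')-s^2(x)\big).$$
Consequently, for every such $v$,
$$V_\gamma(x+v)-V_\gamma(x)\le\langle b,v\rangle+C\|v\|^2+C\eta^4/n.\tag{5}$$

Now consider the actual epoch, and let $D=\max_j\|w_j-x\|$. For $1\le j\le n+1$,
$$\|w_{j-1}-y_j(x)\|\le\eta\|g\|+C\eta D.$$
Hence $D\le2M+2\eta\|g\|$, and $v=x^+-x$ satisfies $\|v+\eta b_\pi\|\le C\eta^2(\|g\|+M)$. By (4), the quantity $X=\langle b,v\rangle+C\|v\|^2$ in (5) satisfies
$$\mathbb EX\le-\eta\|b\|^2+C\eta^2(\|b\|^2+\eta^2/n),\qquad\big|X+\eta\|b\|^2\big|\le C(\eta^2\|b\|+\eta^4).$$
Take $Y=X-\mathbb EX$. ∎

#### A.1.2 Proof for Theorems 4.4 and 4.6

Let $\mathcal R(\eta)=\eta^3$ and $k=3$ for Theorem 4.4. Let $\mathcal R(\eta)=\eta^4/n$ and $k=4$ for Theorem 4.6. Define $\bar\eta_t$ by $t\mathcal R(\bar\eta_t)=c_*\mathcal H(\bar\eta_t)$. The hypothesis says that $\eta_s\le\bar\eta_s=(t/s)^{1/(k+\beta)}\bar\eta_t$. Therefore, for $t\le T$,
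$$\sum_{s\le t}\mathcal R(\eta_s)\le\frac{k+\beta}\beta\,t\mathcal R(\bar\eta_t)\le\frac{k+\beta}\beta\,c_*\mathcal H(\eta_t).\tag{6}$$
Call epoch $t$ *low* if $F(\tilde w_{t-1})-F^*\le c_0\mathcal H(\eta_t)$. Write $g_t=\nabla F(\tilde w_{t-1})$.

**Arbitrary scheme.** By Lemmas A.1 and A.2, a low epoch changes $F$ by at most $-\frac{\eta_t}8\min\{\|g_t\|^2,1\}+C\eta_t^3$. For small $c_*$ and $\eta_0$, induction and (6) show that all epochs up to $T$ are low. Summing proves Theorem 4.4.

**Random reshuffling.** Let $U_\gamma=\min\{1,(3-\|\nabla F\|)_+\}\,(V_\gamma-F)$. On $\{\|\nabla F\|<4\}$ we have $V_\gamma-F=\int_0^\gamma\partial_aV_a\,da$. There the integrand is bounded by $C_n$ and is locally $C_n$-Lipschitz in the point. It follows that, everywhere,
$$|U_\gamma-U_{\gamma'}|\le C_n|\gamma-\gamma'|,\qquad U_0=0,\qquad|U_\gamma(x')-U_\gamma(x)|\le C_n\gamma\min\{\|x'-x\|,1\}.$$

Track $F+U_{\gamma_t}$ during epoch $t$. If the epoch is low and $\|g_t\|\ge1$, this function falls by at least $\eta_t/8$, by Lemma A.2. If $\|g_t\|<1$, it equals $V_{\gamma_t}$ at both ends of the epoch, and Lemma A.3 applies. Changing $\gamma_t$ between epochs and returning to $F$ at the two ends costs at most $C_n\gamma_1\le1$ in total.

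Let $\sum'$ run over epochs with $\|g_s\|<1$, and put $\theta=\log(1/\delta)$. For small $\eta_0$, Hoeffding's lemma shows that
$$\exp\Big(\theta\,{\sum_{s\le t}}'\big(Y_s-\tfrac{\eta_s}4\|b_s\|^2-\eta_s^4/n\big)\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-\delta$ the inner sum never exceeds $1$. On this event, if epochs $1,\dots,t$ are low, then
$$F(\tilde w_t)-F^*+{\sum_{s\le t}}'\frac{\eta_s}4\|b_s\|^2+\sum_{s\le t:\ \|g_s\|\ge1}\frac{\eta_s}8\le\Delta+2+\frac Cn\sum_{s\le t}\eta_s^4.$$
Induction and (6) again make all epochs up to $T$ low. Finally, $\|g_s\|^2\le2\|b_s\|^2+C\eta_s^2/n$ in the primed sum, which proves Theorem 4.6. ∎

### A.2 Explosion Analysis

It suffices to satisfy Assumptions 4.1–4.3 with the given $A$ and with some constant $C$ in place of $L_0,L_1,\sigma,\Delta$. Indeed, replace $f_i(w)$ by $\vartheta^{1-p/2}f_i(\vartheta^{p/2}w)$. This preserves $A$ and multiplies the four parameters by $\vartheta^{1+p/2},\vartheta^{1-p/2},\vartheta,\vartheta^{1-p/2}$. For a small constant $\vartheta$ we obtain the prescribed class, and stepsizes and gradients change only by constant factors.

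Take the smallest $T$ satisfying the hypothesis of the theorem, and put $\eta=\eta_T$. Each hypothesis is a lower bound on $T\eta_T^k$ for some $k>3$. Minimality therefore gives
$$\eta\le\eta_t\le(T/t)^{1/3}\eta\qquad(t\le T).\tag{7}$$

#### A.2.1 Lemmas for the Ascent

Consider smooth functions $h_i(z,v)$ with mean $h$, where $z\in\mathbb R$ and the auxiliary variable $v$ may be absent. Run the algorithm from the origin. Allow each step to add to $z$ a nonnegative *push*, determined by the current point and stepsize. We call $(h_i)$ a **lift of slope $\lambda\in(0,1]$** if the following hold.

- **(a)** The quantities $\|\nabla^2h_i\|$, $|\partial_zh_i|$, $\frac1n\sum_i\|\nabla h_i-\nabla h\|^2$ and $h(0)$ are at most $C$, and $h\ge\lambda z_+-C$.
- **(b)** For any pushes, $z$ reaches $c_1\lambda\eta T$ within $T/2$ epochs, where $c_1>0$ is a constant.
- **(c)** As long as each push is at most $\lambda$ times the current inner stepsize, $z\le1+C\lambda\sum_{s\le t}\eta_s^2/\eta$ during epoch $t$.

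Write $\operatorname{sp}(z)=\log(1+e^z)$.

**Lemma A.4 (traveling waves).**
(i) Each fixed order has a lift on $\mathbb R$ with $\lambda=\eta/50$.
(ii) For a constant stepsize there is a lift on $\mathbb R^2$ with $\lambda\asymp\eta^2/\sqrt n$. If pushes depend only on $z$, its $z$-trajectory is the same for every sequence of indices.

*Proof.* For (i), relabel the order as $1,\dots,n$. Take $\nu=k=1$ and
$$h_i=\lambda\operatorname{sp}(z)-\cos(z-2\pi i/n),\qquad\phi_j=z_j-2\pi(j+1)/n.$$
For (ii), take $\nu=\eta/(2\pi\sqrt n)$, $k=2$ and
$$h_i=\lambda\operatorname{sp}(z)-\nu^2\cos\frac{z-v}\nu+s_iv,\qquad\phi_j=\frac{z_j-v_j}\nu,$$
where $s_i=-1/\sqrt n$ for $i<n$ and $s_n=(n-1)/\sqrt n$. These numbers have mean zero and variance below one. Also $\gamma s_i/\nu\equiv-2\pi/n\pmod{2\pi}$ for every $i$.

In both cases set $\lambda=\nu\eta/50$. Property (a) is immediate. Let $\epsilon_j$ be the push minus $\gamma_t\lambda\operatorname{sp}'(z_j)$. With phases taken modulo $2\pi$, an epoch reads
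$$z_{j+1}=z_j-\gamma_t\nu\sin\phi_j+\epsilon_j,\qquad\phi_{j+1}=\phi_j-\frac{2\pi}n-k\gamma_t\sin\phi_j+\frac{\epsilon_j}\nu.$$
In case (ii) this recursion does not involve the chosen index.

Put $\phi_j^0=\phi_0-2\pi j/n$ and $E=\sum_j|\epsilon_j|$. Substituting the phase recursion into itself gives
$$\sin\phi_j=\sin\phi_j^0-k\gamma_t\cos\phi_j^0\sum_{i<j}\sin\phi_i^0+\mathcal O(\eta_t^2+E/\nu).$$
For $n\ge3$, both $\sum_je^{\mathrm i\phi_j^0}$ and $\sum_je^{2\mathrm i\phi_j^0}$ vanish. Hence
$$\sum_{0\le i<j<n}\cos\phi_j^0\sin\phi_i^0=\frac12\sum_{d=1}^{n-1}(n-d)\sin\frac{2\pi d}n=\frac n4\cot\frac\pi n\ge\frac{n^2}{21},$$
and
$$z_n-z_0=\sum_j\epsilon_j+k\nu\gamma_t^2\,\frac n4\cot\frac\pi n+\mathcal O(\nu\eta_t^3+\eta_tE).$$
If $\Pi$ is the total push, then $\sum_j\epsilon_j\ge\Pi-\eta_t\lambda$ and $E\le\Pi+\eta_t\lambda$. Every epoch therefore gains at least $\nu\eta_t^2/50\ge\lambda\eta$, which proves (b). If $\Pi\le\eta_t\lambda$, the gain is at most $C\lambda\eta_t^2/\eta$ and the motion within the epoch is at most $1$. This proves (c). ∎

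**Lemma A.5 (ratchet).** In the setting of Theorem 4.7 there is a lift on $\mathbb R^3$ with $\lambda^2\asymp\eta^3/n$, for which (b) holds with probability at least $1-\delta/2$.

*Proof.* Let $(s_i)$ contain equally many entries $+1$ and $-1$, and one zero if $n$ is odd. Let $\psi:\mathbb R\to[-4,4]$ be smooth, with $\psi(X)=4\operatorname{sign}X$ for $|X|\ge1$. For a small constant $\mu$, put $Z=z/\lambda$, $X=(v_1-v_2)/\lambda$ and
$$h_i=\frac\mu2v_1^2+\mu v_2^2+\lambda^2\big[\operatorname{sp}(Z)-\sin2Z+\psi(X)\cos Z\big]+s_i(v_1+v_2).$$
Property (a) is immediate, and (c) follows from $|\partial_zh_i|\le C\lambda$. Until $\mu$ is fixed below, constants do not depend on it.

*The ratchet cannot slip.* Each step satisfies
$$Z^{\rm new}\ge Z+\gamma_t\big(1-4\sin^2Z+\psi(X)\sin Z\big).$$
The right side is increasing in $Z$ and exceeds $Z$ at multiples of $\pi$. Thus the cell index $I=\lfloor Z/\pi\rfloor$ never decreases. If $(-1)^IX\ge1$, the step gains at least $\gamma_t$. So $Z$ leaves cell $I$ whenever $(-1)^IX\ge1$ holds for $\lceil4/\eta\rceil$ consecutive epochs.

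*The driving process.* For $k=1,2$, start $v_k^0$ at zero and update $v_k^0\leftarrow(1-k\mu\gamma_t)v_k^0-\gamma_ts_i$. The omitted force is at most $C\lambda$, so $|v_k-v_k^0|\le C\lambda/\mu$.

Let $S_j$ be the sum of the first $j$ signs used in the current epoch. Since $S_0=S_n=0$, the process $U_k=v_k^0+\gamma_tS_j$ is well defined across epochs. It satisfies
$$U_k\leftarrow(1-k\mu\gamma_t)U_k+k\mu\gamma_t^2S_j,\qquad|\lambda X-(U_1-U_2)|\le C\lambda/\mu.\tag{8}$$

For $i\le j$ we have $\mathbb ES_iS_j\ge\frac23\cdot\frac{i(n-j)}{n-1}$. Also $\mathbb ES_j^4\le3n^2$, because convex moments are no larger than under sampling with replacement (Hoeffding, 1963, Theorem 4). For $T/8\le t\le T$, (7) gives $\eta_t\le2\eta$. In such an epoch, a sum $\gamma_t^2\sum_ja_jS_j$ with bounded deterministic weights is symmetric and has $L^4$ norm at most $C\eta^2/\sqrt n$. If all $a_j\le-1/2$, its variance is at least $c\eta^4/n$. Different epochs contribute independently.

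Put $\nu^2=\mu\eta^3/n$. Summing the geometric weights in (8) gives $\mathbb EU_k^2\le C\nu^2$ at all steps of epochs in $[T/4,T]$. Here the value at epoch $T/8$ is negligible: it is at most $1$ in absolute value and is damped by $e^{-\mu\eta T/9}\le\nu$, since $\eta T\ge n\eta^{-3}$.

*Blocks.* Divide the epochs in $[T/4,T/2]$ into $J\ge c\mu^2\eta T$ blocks. Each consists of $\lceil1/(\mu^2\eta)\rceil$ epochs followed by a *window* of $\lceil4/\eta\rceil$ epochs. Let $\Xi$ be the contribution of the block's own epochs to $U_1-U_2$ at the start of its window. It is symmetric and independent of earlier blocks, and $\mathbb E\Xi^4\le C\nu^4$.

The weight of $\gamma_t^2S_j$ in $\Xi$ is $\mu(P_1-2P_2)$, where $P_k$ is the product of the later factors $1-k\mu\gamma$. In the last $\lfloor1/(16\mu\eta)\rfloor$ epochs before the window, $P_2\ge3/4$, so this weight is at most $-\mu/2$. Thus $\mathbb E\Xi^2\ge c\nu^2$. By the Paley–Zygmund inequality there is $c_2>0$ such that, for either sign,
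$$\mathbb P(\pm\Xi\ge c_2\nu)\ge c_2.$$

Let $E$ be the maximum of $|U_1-U_2-\Xi|$ over the window. The state at the start of the block contributes at most $Ce^{-1/\mu}\nu$ in $L^2$. Within the window, $U_1-U_2$ has increments
$$-\mu\gamma_t(U_1-2U_2)-\mu\gamma_t^2S_j.$$
The first terms contribute at most $C\mu\nu$ in $L^2$. For the second terms, apply Doob's inequality to the complete epochs. Bound the square of the incomplete epoch by $\sum_t(\mu\gamma_t^2\sum_j|S_j|)^2$, summed over the window. Both parts contribute at most $C\sqrt\mu\,\nu$ in $L^2$. Hence $\mathbb EE^2\le C\mu\nu^2$.

*Counting.* Let $I$ be the cell index at the start of a block. Given the past, $(-1)^I\Xi\ge c_2\nu$ has probability at least $c_2$. For small $\eta_0$ the number $J$ is large, so with probability at least $1-\delta/4$ this happens in at least $c_2J/2$ blocks.

Fix $\mu$ small. By Markov's inequality, with probability at least $1-\delta/4$, at most $c_2J/4$ blocks have $E>c_2\nu/2$. Take $\lambda=c\mu\nu$ with $c$ small. By (8), at least $c_2J/4$ blocks then have $(-1)^IX\ge1$ throughout their window. Each of them raises the cell index, which proves (b). ∎

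#### A.2.2 Lemmas for the Cliff

Let $r=2/(1+|1-p|)$, so that $1<r\le2$ and $r|1-p|\le1$. Put
$$\langle u\rangle=\sqrt{1+u^2},\qquad\varphi(u)=(u+\langle u\rangle)^r,\qquad\Phi(u)=\int_{-\infty}^u\varphi.$$
Since $(2\langle u\rangle)^{-r}\le\varphi(u)\le(2\langle u\rangle)^r$, we have
$$\varphi'(u)=r\varphi(u)/\langle u\rangle\le2r\varphi(u)^p.\tag{9}$$
For $(x,y)\in\mathbb R^2$ define
$$N=\sqrt{1+x^2+y^2},\quad u_\pm=\pm y-N/2,\quad\varphi_\pm=\varphi(u_\pm),\quad m(x)=\varphi(-\langle x\rangle/2),\quad\Sigma=m+\varphi_++\varphi_-.$$
The walls $W$ and the drop $\Psi$ are
$$W=\Phi(u_+)+\Phi(u_-),\qquad\Psi(x)=-K\int_{-\infty}^xm,$$
where $K\ge3$ is a constant. Let $\omega$ be a smooth function of $y/N$ that equals $0$ for $|y|\le N/8$ and $1$ for $|y|\ge N/4$. The cliff, and its version with inverted walls, are
$$Q=\Psi+W,\qquad Q^-=\Psi+(1-2\omega)W.$$

Call a smooth function $P$ *admissible* if $c\Sigma\le\|\nabla P\|\le C\Sigma$ and $\|\nabla^2P\|\le C\Sigma^p$. A smooth change on a compact set preserves admissibility if it creates no critical point.

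**Lemma A.6.** For $K$ large enough, $Q$ and $Q^-$ are admissible. The function $q(x)=Q(x,0)$ is bounded, with $0<-q'(x)\le\min\{K+1,C/|x|\}$. Moreover, $Q$ is even in $y$ and $Q(x,y)\ge q(x)$.

*Proof.* We have $\min\varphi_\pm\le m\le1$ and
$$\nabla W=(\varphi_+-\varphi_-)e_2-\tfrac12(\varphi_++\varphi_-)\nabla N.$$
Therefore
$$C\Sigma\ge\|\nabla(\Psi\pm W)\|\ge\frac{Km+|\varphi_+-\varphi_-|}{\sqrt2}-\frac{\varphi_++\varphi_-}2\ge\frac\Sigma5.$$
The Hessian bound for $\Psi\pm W$ follows from (9), together with $\|\nabla u_\pm\|\le3/2$, $\|\nabla^2u_\pm\|\le1/(2N)$ and $\langle u_\pm\rangle\le3N/2$.

For $Q^-$ it remains to treat $|y|\le N/4$. There $-u_\pm\asymp N\asymp\langle x\rangle$ and $\Sigma\asymp m\asymp N^{-r}$. The derivatives of $(1-2\omega)W$ of order $k\le2$ are $\mathcal O(N^{1-r-k})$, independently of $K$. For large $K$, the term $\nabla\Psi$ dominates the gradient. The Hessian bound holds because $N^{-r-1}\le N^{-rp}$.

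The claims about $q$ follow from $-q'=(K+x/\langle x\rangle)m$ and $r>1$. Finally, for $y>0$,
$$\log\frac{\varphi_+}{\varphi_-}=r\int_{u_-}^{u_+}\frac{du}{\langle u\rangle}\ge\frac{4y}{3N}\ge\log\frac{1+y/(2N)}{1-y/(2N)}.$$
This inequality says that $\partial_yW\ge0$. ∎

Let $\mathcal C=\{|y|\ge\max(R,\langle x\rangle)\}$, where $R$ is a large constant.

**Lemma A.7.** There are constants $\Lambda,\tau_2$ with the following property. Consider steps
$$\xi\leftarrow\xi-\alpha\big(\nabla(\Psi+\kappa W)(\xi)+e\big),\qquad|\kappa|\ge1,\quad\|e\|\le1,$$
starting from $\xi=(x,y)\in\mathcal C$. The parameters may vary, but $\alpha$ at most halves from one step to the next.

(i) If $\alpha|y|^{r-1}\ge\Lambda$, then all later iterates lie in $\mathcal C$ and $|y|$ at least doubles at every step.

(ii) If $\kappa=-1$ for a run of steps whose values of $\alpha$ sum to at least $\tau_2$, then one of these steps satisfies the hypothesis of (i).

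*Proof.* By symmetry, consider a step with $y>0$. In $\mathcal C$ we have $N\le\sqrt2y$, so $\varphi_+\ge y^r/4$, while $\varphi_-\le1$. Put $M=\alpha|\kappa|\varphi_+$. For large $R$, the step is within $0.01M$ of
$$-\operatorname{sign}(\kappa)\,M\,(e_2-\nabla N/2).$$
So $x$ moves by at most $0.37M$, and $y$ moves by at least $0.49M$ in the direction $-\operatorname{sign}\kappa$.

Choose $\Lambda\ge400$ with $(0.12\Lambda)^{r-1}\ge2$. Under the hypothesis of (i), $M\ge100y$. Hence $|y^{\rm new}|\ge0.48M\ge\langle x^{\rm new}\rangle$ and $|y^{\rm new}|\ge0.12\Lambda y$. The hypothesis therefore persists even if $\alpha$ halves.

If $\kappa=-1$, the step stays in $\mathcal C$ and $y^{\rm new}\ge y(1+0.12\alpha y^{r-1})$. While $\alpha y^{r-1}<\Lambda$, the quantity $y^{1-r}\in(0,1]$ thus falls by at least $c\alpha$ per step. This proves (ii). ∎

We need one more device. Fix a smooth function $b$ supported in $[-1,1]$, with $b(0)=0$ and $b'(0)=1$. For a smooth function $a$ with compact support in $[0,\infty)$, define the *ripple*
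$$B_a(x,y)=a(x)\,\varepsilon\,b(y/\varepsilon).$$
For a small enough $\varepsilon=\varepsilon(a)$, we have $|B_a|\le1$, and $\partial_x(Q+B_a)<0$ on the support of $B_a$. Thus $Q+B_a$ is admissible and equals $Q$ near $\mathcal C$. Its gradient at $(x,0)$ is $(q'(x),a(x))$.

#### A.2.3 Proof for Theorems 4.5, 4.7 and 4.8

**The problem.** Choose a lift and a reference step $\bar\gamma$ as follows. The small constant $\theta$ is fixed later.

| Case | Lift | Order of $\lambda^2$ | $\bar\gamma$ |
|---|---|---|---|
| Theorem 4.5, $A=0$ | Lemma A.4(i) | $\eta^2$ | $\eta/n$ |
| Theorem 4.5, $A>0$ | Lemma A.4(i) | $\eta^2$ | $\theta\eta$ |
| Theorem 4.7 | Lemma A.5 | $\eta^3/n$ | $\eta/n$ |
| Theorem 4.8 | Lemma A.4(ii) | $\eta^4/n$ | $\eta/n$ |

Put
$$G=\bar\gamma^{-1/p},\qquad\rho=\bar\gamma G,\qquad H=G\rho=\bar\gamma^{-\beta},\qquad z_*=c_1\lambda\eta T/2.$$
In every case the hypothesis gives $\lambda z_*\ge cC_*H$. Thus $\lambda z_*/H$ is as large as we wish when $C_*$ is large, and $G$ is large when $\eta_0$ is small.

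Add a coordinate $\bar y$, start at the origin, and set
$$f_i(z,v,\bar y)=h_i(z,v)+HQ_i(\xi),\qquad\xi=(x,y)=\Big(\frac{z-z_*}\rho,\frac{\bar y}\rho\Big).$$
The functions $Q_i$ chosen below are admissible. Their mean $\bar Q$ is either $Q$ or $Q+B_a$, and
$$\tfrac1n\textstyle\sum_i\|\nabla Q_i-\nabla\bar Q\|^2\le\tfrac A4\|\nabla\bar Q\|^2.\tag{10}$$

**The assumptions.** We have $H/\rho^2=G^p$ and $\|\nabla f_i\|\ge G\|\nabla Q_i\|-C$. Therefore
$$\|\nabla^2f_i\|\le C+C(G\|\nabla Q_i\|)^p\le C(1+\|\nabla f_i\|^p).$$
The same argument applies to $F$. By (a) and (10), the variance is at most $C+\frac A2G^2\|\nabla\bar Q\|^2\le C+A\|\nabla F\|^2$.

For the initial gap, let $\tilde q(z)=Hq((z-z_*)/\rho)$. Lemma A.6 gives
$$0<-\tilde q'(z)\le CH/z_*\le\lambda\qquad(z\le z_*/2).\tag{11}$$
In this range, $F\ge\lambda z_++\tilde q(z)-C\ge\tilde q(0)-C$. For $z\ge z_*/2$, the term $\lambda z$ exceeds $H(\sup q-\inf q+1)$, so the same lower bound holds. Since $F(0)\le\tilde q(0)+C$, the initial gap is bounded by a constant.

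**The approach.** In the scaled coordinates, a step is
$$\xi\leftarrow\xi-\alpha(\nabla Q_i(\xi)+e),\qquad\alpha=\gamma_t/\bar\gamma,$$
where $e$ is parallel to the $x$-axis and $\|e\|\le C/G$.

Consider first the *reference run*, in which every $Q_i$ equals $Q$. It stays on the axis $y=0$, where the cliff acts as a push. By (b) it reaches $z=2z_*$, and so passes $x=1$, within $T/2$ epochs. For random reshuffling this has probability at least $1-\delta/2$, and we work on that event.

By (c), (7) and (11), we have $z\le1+C\lambda\eta T(t/T)^{1/3}$ up to the first crossing of $z_*/2$. That crossing therefore occurs in an epoch $t\ge cT$. From then until epoch $T$, (7) gives $\eta\le\eta_t\le\bar\alpha\eta$ for a constant $\bar\alpha$.

**The throw when $\bar\gamma=\eta/n$.** Here $1\le\alpha\le\bar\alpha$. Each step of the reference run has length at most $D=\bar\alpha(K+2)$. From a point with $x\in[0,1]$, it advances by at least a positive constant. So at most $C$ iterates lie in $(0,1)$ before the run passes $1$.

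Divide $[0,1]$ into $J>2C/\delta$ equal intervals. Call $k\in[J]$ *bad* if the first iterate with $x>(k-1)/J$ has $x<k/J$. At most $C$ indices are bad, so some $k$ is bad with probability less than $\delta/2$. When the trajectory is deterministic, this $k$ is not bad.

Choose $a=0$ on $(-\infty,(k-1)/J]$ and $a=-R'$ on $[k/J,1+D]$, where
$$R'=\max\{R,\ \langle1+2D\rangle,\ \Lambda^{1/(r-1)}\}.$$
Set $Q_i=Q+B_a$ for all $i$, so that (10) holds with $A=0$. There are only $J$ possible ripples, so the admissibility constants are uniform.

The run agrees with the reference run up to the first iterate with $x>(k-1)/J$. Unless $k$ is bad, the following iterate has $y\ge R'$ and $|x|\le1+2D$. Lemma A.7(i) then applies.

**The throw when $\bar\gamma=\theta\eta$.** We may assume that $n$ exceeds a large constant, since for bounded $n$ the preceding construction already proves the claim. Now $1/(\theta n)\le\alpha\le\bar\alpha/(\theta n)$. One group of components will carry the iterate into $\mathcal C$, and a second group will drive it up the wall.

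Take a smooth $\zeta:\mathbb R\to[0,R+2]$ supported in $[0,2]$, with $\zeta(1)=R+2$. Take a smooth, compactly supported $\chi$ with $\chi=1$ on $[-1,R+3]$ and $|\chi'|\le1/(2R+4)$. Then
$$\Theta(x,y)=(x,\ y-\zeta(x)\chi(y))$$
is a diffeomorphism equal to the identity outside a compact set. With $a=\zeta'q'/(1+\zeta'^2)$, the function $Q^+=(Q+B_a)\circ\Theta$ is therefore admissible. On the graph of $\zeta$,
$$\nabla Q^+=(q'-a\zeta',\ a)=\frac{q'}{1+\zeta'^2}\,(1,\zeta').$$
The gradient flow of $Q^+$ from the origin thus follows this graph. At a finite time $\tau_1$ it reaches $(1,R+2)$, an interior point of $\mathcal C$.

Consider the first reference iterate with $x>0$. It lies within $C/(\theta n)$ of the origin. Continuing in the cyclic order, assign $Q^+$ to the next components until their values of $\alpha$ sum to at least $\tau_1$. Assign $Q^-$ to the following components until theirs sum to at least $\tau_2$. These groups form fractions $\theta_+,\theta_-\le C\theta$ of all components. Give every other component
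$$Q^0=\frac{Q-\theta_+Q^+-\theta_-Q^-}{1-\theta_+-\theta_-}.$$
Then $\bar Q=Q$ and $\|\nabla Q^0-\nabla Q\|\le C\theta\Sigma$. The left side of (10) is at most $C\theta\Sigma^2$. Fix $\theta$ small enough that $Q^0$ is admissible and (10) holds.

All three functions have gradient $\nabla Q$ on the half-axis $\{x\le0,\ y=0\}$. The assignment therefore leaves the approach unchanged. The first group performs Euler steps for the flow of $Q^+$ over a bounded time, with stepsize $\mathcal O(1/(\theta n))$ and perturbation $\mathcal O(1/G)$. By the discrete Grönwall inequality, it ends inside $\mathcal C$ when $n$ and $G$ are large.

On $\mathcal C$ we have $Q^-=\Psi-W$. By Lemma A.7(ii), the second group reaches $|y|^{r-1}\ge\Lambda/\alpha\ge\Lambda\theta n/\bar\alpha$. For large $n$, this part of $\mathcal C$ lies outside the compact set on which $Q^+\ne Q$. There every $Q_i$ has the form $\Psi+\kappa W$ with $|\kappa|\ge1$, so Lemma A.7(i) applies to all later steps.

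**Conclusion.** In every case, from some step in an epoch at most $T/2+2$ onward, the iterates remain in $\mathcal C$ and $|y|$ at least doubles at each step. For random reshuffling, the total failure probability is at most $\delta$. In Theorem 4.8, the trajectory of $\xi$ does not depend on the indices.

On $\mathcal C$ we have $\|\nabla F\|\ge cG|y|$. A large $G$ absorbs this constant and the initial rescaling. The run therefore explodes by epoch $2T/3$. ∎
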